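# The Expected Size of a Markov Equivalence Class of Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the presence of latent confounders, conditional independence identifies a maximal ancestral graph (MAG) only up to its Markov equivalence class. For a uniformly random directed acyclic graph, all moments of the class size are known to be bounded. Whether MAGs also have classes of small expected size has been left open. We show that they do not: on $n$ nodes the expected size is $2^{gn^2+O(n)}$, where $g=0.0642\ldots$ is explicit. More generally, we give a formula for the moment of every real order $p\ge0$, with exponentially small relative error. There is a phase transition at $p_c=0.7017\ldots$. The moment tends to 1 when $p\le p_c$ and grows as $2^{\Theta(n^2)}$ when $p>p_c$.

## 1. INTRODUCTION

A central question in causal discovery is how much of a causal graph can be learned from observation alone. Graphs that entail the same conditional independences are called *Markov equivalent*, and a learner that uses only these independences cannot tell them apart. The size of the equivalence class therefore measures the ambiguity that remains with unlimited data. It also bounds from below the cost of any method that lists the graphs consistent with the data.

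For directed acyclic graphs (DAGs), class sizes have been studied by enumeration (Gillispie and Perlman 2002) and by sampling (He, Jia et al. 2015). Schmid and Sly (2022) proved that every moment of the class size of a uniformly random DAG is bounded independently of the number $n$ of nodes. Jahn, Eberhardt and Schulman (2025) showed that for acyclic directed mixed graphs, which allow latent confounders, the expected size is $2^{\Omega(n^2)}$. Their proof uses edges that can be deleted without changing the model. *Maximal ancestral graphs* (MAGs), the standard representation for learning with latent variables (Richardson and Spirtes 2002), have no such edges, and those authors left open whether MAGs have smaller classes.

We settle this question by determining the asymptotic value of every moment of the class size of a uniformly random MAG. The expected size is $2^{\Theta(n^2)}$, and the moment of order $p$ is bounded exactly when $p\le 0.7017\ldots$.

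The proof follows a familiar plan in asymptotic enumeration. We find the approximate structure with the regularity lemma (Erdős, Frankl et al. 1986) and an extremal problem on templates (Falgas-Ravry, O'Connell et al. 2019). We then remove exceptional nodes, in the spirit of the count of partial orders by Kleitman and Rothschild (1975). Here the count is weighted by class size, so both steps must also track which arrowheads the class determines.

Sections 2 and 3 give background on MAGs and their equivalence classes. Section 4 states and derives the formula. Section 5 compares MAGs with DAGs, and Section 6 summarizes.

## 2. MAXIMAL ANCESTRAL GRAPHS

In a *mixed graph* on $n$ labeled nodes, each pair $(u,v)$ is in one of four *states*: $0$ (nonadjacent), $\to$, $\leftarrow$ or $\leftrightarrow$. We assume no selection bias, so there are no undirected edges. The graph is *ancestral* if it has no directed cycle and no directed path between the ends of an edge $\leftrightarrow$.

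An interior node of a path is a *collider* if both of its path edges have an arrowhead at it. A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. An ancestral graph is a MAG exactly when no inducing path joins two nonadjacent nodes (Richardson and Spirtes 2002). In particular, a MAG contains none of these patterns:

- **(F1)** a directed cycle of length 3 or 4;
- **(F2)** a directed path of length 2 or 3 whose ends are joined by $\leftrightarrow$;
- **(F3)** a path $v'\leftrightarrow u\leftrightarrow u'\leftrightarrow v$ with $u\to v$, $u'\to v'$, and $v,v'$ nonadjacent.

Table 1 defines two *designs*. Given a partition $\pi$ of the nodes into the layers of a design, a pair is *wrong* if its state is not allowed. A graph *conforms* to $\pi$ if no pair is wrong.

**Table 1:** The states allowed for $(u,v)$, with $u$ in the row layer and $v$ in the column layer.

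| Design I | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | $0$ | $0,\to,\leftrightarrow$ | $0,\to$ |
| $B$ | $0,\leftarrow,\leftrightarrow$ | $0,\leftrightarrow$ | $0,\to,\leftrightarrow$ |
| $C$ | $0,\leftarrow$ | $0,\leftarrow,\leftrightarrow$ | $\leftrightarrow$ |

| Design II | $B$ | $D$ |
|---|---|---|
| $B$ | $0,\leftrightarrow$ | $\to,\leftrightarrow$ |
| $D$ | $\leftarrow,\leftrightarrow$ | $\leftrightarrow$ |

**Lemma 1.** *Every conforming graph is a MAG.*

*Proof.* A graph of design II conforms to design I with $A=\emptyset$ and $C=D$. In design I, arrows lead to later layers, and a directed path of length 2 runs from $A$ to $C$. So the graph is ancestral.

Suppose $u,v_1,\dots,v_k,v$ is an inducing path with $u,v$ nonadjacent. The edge $uv_1$ has an arrowhead at $v_1$, so $v_1$ is an ancestor of $v$ and not of $u$. Likewise $v_k$ is an ancestor of $u$ and not of $v$. Hence $k\ge2$ and $u,v\notin A$. The two ends are not both in $C$, so assume $u\in B$. If $v\in B$, all interior nodes lie in $A$, which has no edges. If $v\in C$, then $v_k\in A$ receives an arrowhead from $C$, which is not allowed. ∎

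## 3. MARKOV EQUIVALENCE CLASSES

A path *connects* its ends given a set $W$ if its non-colliders are outside $W$ and each collider is in $W$ or has a descendant there. Two MAGs are Markov equivalent if the same pairs are connected given each $W$. We write $[G]$ for the class of $G$.

Equivalent MAGs have the same adjacencies and the same *unshielded colliders*, that is, colliders on two-edge paths with nonadjacent ends (Ali, Richardson et al. 2009). A *witness* for $(x,y)$ is a third node that is nonadjacent to $y$ and has an edge with an arrowhead at $x$. It follows that:

- **(W)** If $x\leftrightarrow y$ in $G$ and $(x,y)$ has a witness in $G$, then no member of $[G]$ has $x\to y$.

**Lemma 2.** *Suppose that for all distinct $x,y$ in a node set $U$, some third node $z\in U$ has $z\leftrightarrow x$ and is nonadjacent to $y$. Then all members of $[G]$ agree on $U$.*

*Proof.* For an edge $xy$, choose such a $z$ for $(x,y)$, and then $z'$ for $(x,z)$. The collider $z\leftrightarrow x\leftrightarrow z'$ is unshielded, so $zx$ has an arrowhead at $x$ throughout $[G]$. Hence $xy$ has an arrowhead at $x$ exactly when $z,x,y$ is an unshielded collider. ∎

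**Lemma 3.** *In design II, the $2^{|B||D|}$ conforming graphs with a given subgraph on $B$ are Markov equivalent.*

*Proof.* Nonadjacent nodes both lie in $B$. They are connected given any $W$ that meets $D$. If $W\subseteq B$, a connecting path avoids $D$, whose nodes are colliders with no children. Its colliders must belong to $W$, because their children are in $D$. Thus connection depends only on the subgraph on $B$. ∎

For $p\ge0$ put $t=p+1$. For a family $\mathcal F$ of MAGs, define $\|\mathcal F\|$ by

$$\|\mathcal F\|^t=\sum_{\text{classes }K}|K\cap\mathcal F|^t=\sum_{G\in\mathcal F}|[G]\cap\mathcal F|^p.\tag{1}$$

Minkowski's inequality gives $\|\bigcup_i\mathcal F_i\|\le\sum_i\|\mathcal F_i\|$. If no class meets two of the families, their $t$-th powers add. Let $Q_p(n)$ be the value of Equation 1 for the family of all MAGs. For a uniformly random MAG $G$,

$$\mathbb E\,|[G]|^p=Q_p(n)/Q_0(n).$$

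## 4. COUNTING MARKOV EQUIVALENT GRAPHS

Logarithms are to base 2. Define

$$L=\log3,\qquad \lambda=L-1,\qquad\theta=\frac{2\lambda^2}{4\lambda+1}=0.2049\ldots,\qquad p_c=\theta+\sqrt{\theta^2+\theta}=0.7017\ldots,$$

$$S(n)=\sum_{a+b+c=n}\frac{n!}{a!\,b!\,c!}\,2^{\binom b2}\,3^{b(a+c)}\,2^{ac},\qquad R_p(n)=\sum_{b=0}^n\binom nb\,2^{\binom b2}\,2^{(p+1)b(n-b)}.\tag{2}$$

**Theorem.** *Let $G$ be a uniformly random MAG on $n$ nodes. For each real $p\ge0$ there is a $\gamma>0$ such that*

$$\mathbb E\,|[G]|^p=\bigl(1+O(2^{-\gamma n})\bigr)\times\begin{cases}1,&p\le p_c,\\ R_p(n)/S(n),&p>p_c.\end{cases}\tag{3}$$

*For $p>p_c$ this equals $2^{g(p)n^2+O(n)}$, where $g(p)=\frac12\left(\frac{p^2}{2p+1}-\theta\right)$.*

We derive Equation 3 in four steps. Implicit constants may depend on $p$, and $n$ is large. The notation $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$.

### 4.1 The terms of the formula

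In both sums of Equation 2, the first factor counts partitions $\pi$. Call the product of the remaining factors $N_\pi$. In design I, it is the number of conforming graphs. In design II, it is the number of conforming graphs multiplied by $2^{p|B||D|}$. Put

$$\alpha=\frac{\lambda}{4\lambda+1}=0.1751\ldots,\qquad\beta=1-2\alpha,\qquad\xi=\frac t{2t-1},$$

$$\mu=1+\theta=\alpha+L\beta=\beta+2L\alpha,\qquad \nu=1+\frac{p^2}{2p+1}=t\xi=\xi+t(1-\xi).\tag{4}$$

The number $\nu$ increases with $p$ and equals $\mu$ at $p_c$. For layer proportions $(\alpha+y_1,\beta+y_2,\alpha+y_3)$ in design I and $(\xi+y,1-\xi-y)$ in design II, expansion gives

$$\log N_\pi+\frac{|B|}2=\frac{n^2}2\times\begin{cases}\mu-y_1^2-2\lambda y_2^2-y_3^2&\text{(design I)},\\ \nu-(2t-1)y^2&\text{(design II)}.\end{cases}\tag{5}$$

Thus $S(n)=2^{\mu n^2/2+O(n)}$ and $R_p(n)=2^{\nu n^2/2+O(n)}$. Partitions whose proportions are not near the optimum contribute a fraction $2^{-\Omega(n^2)}$ of each sum.

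Take a near-optimal $\pi$ and a random conforming graph. The following hold with probability $1-2^{-\Omega(n)}$. In design I, $A$ is the set of nodes without parents and $C$ is the set without children, so the graph determines $\pi$. In design II, $D$ is the set of nodes adjacent to all others, so the adjacencies determine $\pi$ and the subgraph on $B$. Lemmas 1 and 3 now give

$$Q_0(n)\ge(1-2^{-\Omega(n)})S(n),\qquad Q_p(n)\ge(1-2^{-\Omega(n)})R_p(n).\tag{6}$$

At $p=p_c$ the linear terms in the exponents decide which sum is larger. Equation 5 gives $R_{p_c}(n)\le2^{\mu n^2/2}(1+2^{-1/2})^n\le2^{\mu n^2/2+0.78n}$. The entropy of $(\alpha,\beta,\alpha)$ exceeds $\beta/2$ by $0.959\ldots$, so $S(n)\ge2^{\mu n^2/2+0.95n}$. Hence

$$R_{p_c}(n)\le2^{-0.17n}S(n).\tag{7}$$

For the upper bounds we **assume $p\ge p_c$**. Then $t>1.7>L$ and $\nu\ge\mu>1.204$. A family is *negligible* if $\|\mathcal F\|^t\le2^{\nu n^2/2-\Omega(n^2)}$. A union of $2^{O(n)}$ uniformly negligible families is negligible.

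### 4.2 Templates

A *template* assigns a possibly empty set $T(u,v)$ of states to each pair of distinct *points*, with $T(v,u)$ the reversed set. It is *valid* if no set contains both $\to$ and $\leftarrow$, and none of (F1)–(F3) can be formed on distinct points by choosing states from the sets. A pair *conforms* to a design if its set is contained in the allowed set.

A pair is *flexible*, written $u\rightsquigarrow v$, if $T(u,v)$ contains $\to$ and $\leftrightarrow$. We call $u$ its *tail*. It is *thick*, written $u\Rightarrow v$, if the set also contains $0$. Validity directly implies four rules:

- **(T1)** There is no triangle of flexible pairs.
- **(T2)** If $u,u'\rightsquigarrow v$, or if $v\rightsquigarrow u,u'$, then $T(u,u')\subseteq\{0,\leftrightarrow\}$.
- **(T3)** If $u\rightsquigarrow v\rightsquigarrow z$, then $T(u,z)\subseteq\{0,\to\}$.
- **(T4)** If $u,u'\rightsquigarrow v,v'$, then $T(u,u')$ omits $\leftrightarrow$ or $T(v,v')$ omits $0$.

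Some flexible pairs may be declared *free*. These represent edges that can vary within a class. Every free pair $u\rightsquigarrow v$ must satisfy:

- **(M1)** No third point $z$ has both $0\in T(z,v)$ and a state in $T(z,u)$ with an arrowhead at $u$.
- **(M2)** There are no two points $z,z'$ with $v\rightsquigarrow z,z'$ and $0\in T(z,z')$.

The *weight* $w(u,v)$ of a free pair is $\log(1+2^t)$ if it is thick and $t$ otherwise. Other pairs have weight $\log|T(u,v)|$. Empty pairs have weight 0, and $w(u,u)=0$. Let $w(T)$ be the sum of the weights of all unordered pairs. All templates below are valid. Deleting points or emptying pairs preserves the conditions above.

A *diamond* consists of points $a\Rightarrow b,b'\Rightarrow c$ with $T(b,b')=\{0,\leftrightarrow\}$ and $T(a,c)=\{0,\to\}$.

**Lemma 4.** *Suppose a template has a diamond and no free pair. Put*

$$A=\{z:z\Rightarrow b,b'\},\qquad B=\{z:a\Rightarrow z\Rightarrow c\},\qquad C=\{z:b,b'\Rightarrow z\},$$

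$$f(z)=\alpha w(a,z)+\tfrac\beta2w(b,z)+\tfrac\beta2w(b',z)+\alpha w(c,z).$$

*On $A\cup B\cup C$, all pairs conform to design I and $f\le\mu$. Elsewhere $f\le1+\lambda\beta/2<1.2$.*

*Proof.* The three sets are disjoint by validity and (T1). Pairs inside a layer conform by (T2) and (T4), and pairs between $A$ and $C$ conform by (T3).

Let $x\in A$, $y\in B$ and $z\in C$. If $y=b$, the pairs $xy$ and $yz$ conform by definition. Otherwise $y\to x$ would give $y\to x\to b\to c$ with $y\leftrightarrow c$, and $z\to y$ would give $a\to b\to z\to y$ with $a\leftrightarrow y$. Both are forbidden. Since $a\in A$, $b,b'\in B$ and $c\in C$, Equation 4 gives $f\le\mu$ on the three layers.

By (T2) and (T3), a point that is thick with both $b,b'$, or with both $a,c$, belongs to a layer. By (T1), any other point is thick with at most one point of the diamond. The last bound follows because $\alpha<\beta/2$. ∎

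Given positive masses $m_z$ that sum to 1, the *degree* of a point $u$ is $\sum_zm_zw(u,z)$. If $f(z)$ is a convex combination of the weights $w(u,z)$ for some fixed points $u$, then the mean of $f$ equals the same combination of their degrees.

**Lemma 5.** *Let $\sigma\ge0$ be sufficiently small. Suppose that no free pair is thick and all degrees are at least $\nu-\sigma$. Then some degree is at most $\nu$. Moreover, outside a set of mass $O(\sigma)$, the template conforms to a design. If there is a free pair, this is design II. Otherwise it is design I, and $p=p_c$.*

*Proof.* **No free pair.** We first find a diamond. Call two points *siblings* if they have thick pairs in the same direction with a common point. Let $\Delta>0$ be the largest mass of the thick neighbors of a point. Some set of mutual siblings has mass at least $\Delta/2$. If all sibling pairs had weight 0, a member of that set would have degree at most $1+\lambda\Delta-\Delta/2<1.1$.

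So there are siblings $b,b'$ of positive weight, with a common point $y$. By (T2), $T(b,b')=\{0,\leftrightarrow\}$. All degrees exceed 1.2, so some $z$ has

$$w(b,z)+w(b',z)+w(y,z)>3.6>\max(L+2,\,2L).$$

All three weights are therefore positive, and at least two of the pairs are thick. By (T1), these are $bz$ and $b'z$, and $w(y,z)=1$. By (T3), they have the same direction. By (T2) and (T4), this direction is opposite to that of $by$ and $b'y$. With (T3), the four points form a diamond.

The function $f$ of Lemma 4 has mean at least $\nu-\sigma$ and is at most $\mu$. Hence some degree is at most $\mu$, and for small $\sigma$ we must have $\nu=\mu$. The points outside the three layers then have mass $O(\sigma)$.

**A free pair $u\rightsquigarrow v$.** Put $f(z)=\xi w(u,z)+(1-\xi)w(v,z)$. If $uz$ is flexible, then $w(v,z)=0$ by (M1) and (T1), so $f(z)\le t\xi=\nu$. Otherwise $f(z)\le\xi+t(1-\xi)=\nu$. So some degree is at most $\nu$. Equality $f=\nu$ holds only on

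$$D=\{z:uz\text{ is free}\},\qquad B=\{y:vy\text{ is free and }w(u,y)=1\}.$$

Since $f$ has finitely many possible values, the other points have mass $O(\sigma)$.

For $y\in B$, (T1) gives $0\in T(u,y)$, so (M1) rules out $v\rightsquigarrow y$. Thus $y\rightsquigarrow v$. By (T2), $T(u,y)=\{0,\leftrightarrow\}$ and the pairs inside $B$ conform.

Suppose $z\in D$ has $z\rightsquigarrow u$. Then $z$ is flexible with no point of $B$, by (M1), and with no point of $D$, by (T1). Its degree is at most $1+O(\sigma)$, a contradiction. So $u\rightsquigarrow z$ for all $z\in D$.

Now (M1) excludes $0$ inside $D$ and between $B$ and $D$. Rule (T2) excludes arrows inside $D$. An arrow from $z\in D$ to $y\in B$ would give $u\to z\to y$ with $u\leftrightarrow y$. ∎

**Lemma 6.** *A template on $k$ points with $\ell$ thick free pairs has $w(T)+\ell/10\le\nu k^2/2$.*

*Proof.* Raise the weight of each thick free pair to $t+\frac12$, an increase of more than $1/10$. Let $q$ be the maximum of $\sum_{u,z}m_um_zw(u,z)$ over probability vectors $m$. It suffices to prove $q\le\nu$, so suppose $q>\nu$.

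Following Motzkin and Straus (1965), restrict the template to the support of a maximizer of minimal support. All degrees then equal $q$. All pairs have at least two states, since the form is linear when mass is moved between two points whose pair has weight 0. By Lemma 5, there is a thick free pair $u\Rightarrow v$. We use two observations.

(i) *The tail of a free pair is in no other flexible pair.* Otherwise (M1) removes $0$ from the third side of the triangle. That side is then flexible, contrary to (T1).

(ii) *If $x\Rightarrow y$, then $y$ is in no other free pair.* By (i), such a pair has the form $z\rightsquigarrow y$. Then $T(x,z)=\{0,\leftrightarrow\}$ by (T2), and $x$ violates (M1).

By (i), all other pairs at $u$ have weight 1. By (ii), any other pair $vz$ of weight above 1 is thick and not free. Its direction is $v\Rightarrow z$, by (T2) and (M1). By (T2) and (M2), there is at most one such $z$.

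If there is none, averaging the degrees of $u$ and $v$ gives $q\le\max(1,\,t/2+1/4)<\nu$. If there is one, all weights at $z$ are at most $L$, by (ii). Combining the degrees of $u,v,z$ with coefficients $0.45,\,0.45,\,0.1$ gives

$$q\le\max\{0.45(t+\tfrac12)+0.1L,\ \ 0.45(1+L),\ \ 0.9+0.1L\}.$$

The last two terms are below 1.2. The first is below $0.45t+0.39$, which is below $\nu=t^2/(2t-1)$ because $0.1t^2-0.33t+0.39>0$. This is a contradiction. ∎

**Lemma 7.** *For every $\rho>0$ there is an $\eta>0$ with the following property. If $k$ is large and $w(T)\ge(\nu-\eta)k^2/2$, then all but $\rho k^2$ pairs conform to a design. Design I is needed only if $p=p_c$ and at most $\rho k^2$ pairs are free.*

*Proof.* Choose $\eta\ll\sigma\ll\rho$. By Lemma 6, at most $5\eta k^2$ pairs are thick and free. Empty them. The remaining weight is at least $(\nu-\sigma^2/(2\nu))k^2/2$.

Give the points equal masses. Fewer than $h=\lceil\sigma k/\nu\rceil$ points have degree below $\nu-\sigma$. Otherwise, deleting $h$ of them would leave weight at least

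$$\nu(k-h)^2/2+\sigma^2k^2/(4\nu)-O(k),$$

contrary to Lemma 6. Delete the points of low degree. Since $t<2\nu$, the remaining degrees are at least $\nu-3\sigma$, and Lemma 5 applies. ∎

### 4.3 Approximate structure

We use the directed regularity lemma (Alon and Shapira 2004), reading $\leftrightarrow$ as a 2-cycle. For each $\varepsilon>0$ there is a $k_{\max}$ such that every large mixed graph has an equitable partition into $k$ parts, with $1/\varepsilon\le k\le k_{\max}$, in which all but $\varepsilon k^2$ pairs of parts are *regular*. Regular means that the density of each state changes by at most $\varepsilon$ on passing to subsets of relative size at least $\varepsilon$.

**Lemma 8.** *For every $\rho>0$, the MAGs split into a negligible family and two families $\mathcal G_{\rm I}$ and $\mathcal G_{\rm II}$ with these properties:*

- *Each graph in $\mathcal G_j$ has a partition of design $j$ with at most $\rho n^2$ wrong pairs.*
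- *Each class has at most $2^{\rho n^2}$ members in $\mathcal G_{\rm I}$.*
- *The family $\mathcal G_{\rm I}$ is empty if $p>p_c$.*

*Proof.* Take $\eta$ from Lemma 7 for $\rho/2$, and choose $\varepsilon\ll\tau\ll\min(\eta,\rho)$. Give each MAG a regular partition $V_1,\dots,V_k$. For a regular pair, let $T(u,v)$ consist of the states with density at least $\tau$. For other pairs, let it be empty.

Only $O(\tau)n^2$ node pairs lie inside a part or have a state outside the template. The template is valid, because the counting lemma for regular pairs would turn any forbidden pattern into a copy in the graph. A set with both arrows would give a directed 4-cycle.

Declare free every flexible pair that satisfies (M1) and (M2). We claim that for any other flexible pair $u\rightsquigarrow v$, all but a fraction $O(\varepsilon/\tau)$ of $V_u\times V_v$ has a witness.

Suppose (M1) fails at $z$. All but a fraction $\varepsilon$ of the nodes $x\in V_u$ receive arrowheads from at least $\tau|V_z|/2$ nodes of $V_z$. For each such $x$, all but a fraction $\varepsilon$ of the nodes $y\in V_v$ are nonadjacent to one of these.

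Suppose (M2) fails at $z,z'$. For all but a fraction $O(\varepsilon)$ of the pairs $y,y'\in V_v$, the sets

$$\{r\in V_z:y\to r\leftrightarrow y'\},\qquad\{r\in V_{z'}:y'\to r\leftrightarrow y\}$$

have relative size at least $\tau^2/4$. There is then a nonadjacent pair between the two sets, and (F2) and (F3) force $y,y'$ to be nonadjacent. So all but a fraction $O(\varepsilon/\tau)$ of the nodes $y$ have fewer than $\tau|V_v|/4$ neighbors in $V_v$. All but a fraction $\varepsilon$ of the nodes $x\in V_u$ have at least $\tau|V_v|/2$ edges $\leftrightarrow$ into $V_v$. Each such pair $(x,y)$ has a witness in $V_v$, which proves the claim.

Group the MAGs by partition and template into $2^{O(n)}$ families $\mathcal F$. Let $e(G)$ be the number of edges of $G$ in free pairs of parts. By (W), two equivalent members of $\mathcal F$ differ on only $O(\tau)n^2$ other node pairs. Therefore

$$|[G]\cap\mathcal F|\le2^{e(G)+o_\tau(1)n^2},\qquad\|\mathcal F\|^t\le2^{w(T)n^2/k^2+o_\tau(1)n^2}.$$

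For the second bound, sum $2^{pe(G)}$ pair by pair. In a free pair, each of the two edge states contributes $2^p$, and the state $0$, if present, contributes 1.

The families with $w(T)<(\nu-\eta)k^2/2$ have a negligible union. Assign the others to $\mathcal G_{\rm I}$ or $\mathcal G_{\rm II}$ by Lemma 7. In design I we have $e(G)\le\rho n^2/2+O(n)$, which gives the bound on class sizes. ∎

### 4.4 Exact structure

Fix a design, with $p=p_c$ in the case of design I. Choose $\rho\ll\delta\ll1$, and let $\mathcal G$ be the corresponding family from Lemma 8. Give each $G\in\mathcal G$ a partition $\pi$ with the fewest wrong pairs. We will prove

$$\|\mathcal G\|^t\le(1+2^{-\Omega(n)})\sum_\pi N_\pi.\tag{8}$$

Call $G$ *rich* if it meets these conditions:

- **(R1)** The layer proportions are within $\delta$ of the optimum.
- **(R2)** Let $X_1,X_2,X_3$ be sets of at least $\delta n$ nodes, each inside a layer. Every choice of allowed states for the three pairs is realized by at least $|X_1||X_2||X_3|/30$ triples of distinct nodes.
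- **(R3)** In design II, no node both sends arrowheads to more than $\delta n$ nodes of $B$ and is nonadjacent to more than $\delta n$ nodes of $D$.

**Lemma 9.** *The graphs in $\mathcal G$ that are not rich form a negligible family.*

*Proof.* We may fix $\pi$. A class then has at most $2^{\rho n^2}$ members in design I, and at most $2^{|B||D|+o_\rho(1)n^2}$ in design II. So the graphs within $\rho n^2$ changes of a given fraction $\phi$ of the conforming graphs have $\|\cdot\|^t\le\phi N_\pi2^{o_\rho(1)n^2}$. With Equation 5, this handles (R1).

In a random conforming graph, a triple has the prescribed states with probability at least $1/27$. One pair affects at most $6n$ triples. By the bounded differences inequality (McDiarmid 1989) and a union bound over the sets, (R2) holds with $1/29$ in place of $1/30$, except with probability $2^{-\Omega(\delta^6n^2)}$. Changing $\rho n^2$ pairs destroys at most $6\rho n^3$ triples. This handles (R2).

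If (R2) holds and (R3) fails, at least $\delta^2n^2/30$ edges $x\leftrightarrow y$ with $x\in B$ and $y\in D$ have a witness. By (W), the bound on class size improves by a factor $2^{-\delta^2n^2/30}$. ∎

**Single nodes.** Let $G$ be rich. For a node $v$ and a layer $Y$, the *entry* $T_v(Y)$ is the set of states taken by $(v,y)$ for more than $\delta n$ nodes $y\in Y$. The entries are nonempty, and together they form the *row* of $v$.

Form a template from $v$ and two points of each layer, using Table 1 away from $v$. By (R2) and Lemma 1, it has no forbidden pattern. No entry contains both arrows, since (R2) would then give a path $y\to v\to y'$ with $y\leftrightarrow y'$ or, for $Y=A$, a path $y\to v\to y'\to b$ with $y\leftrightarrow b$. So this template is valid.

A layer $Y'$, possibly $Y$ itself, is a *witness layer* for a flexible entry $T_v(Y)$ in either of these cases:

- The arrow leaves $v$, some state in $T_v(Y')$ has an arrowhead at $v$, and $0$ is allowed between $Y'$ and $Y$.
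- The arrow enters $v$, $0\in T_v(Y')$, and an edge from $Y'$ with an arrowhead at $Y$ is allowed.

By (R2), all but $\delta n$ of the pairs between $v$ and $Y$, ordered along the arrow, then have a witness. A flexible entry with no witness layer is *free*. Entries have weights as in Section 4.2. The *score* of a row is the mean of these weights under the optimal layer proportions. By Equation 4, the rows of Table 1 have score $\nu$.

**Lemma 10.** *In a rich graph, every row that is not a row of Table 1 has score below $\nu$.*

*Proof.* **Design I.** Here $t<1.71$ and $\nu=\mu$. If no entry is free, Lemma 4 shows that the score is below $\mu$ or the row is contained in a row of Table 1. Proper containment lowers the score.

Suppose a free entry has its arrow leaving $v$. Layers $A$ and $B$ would be their own witness layers, so this is the entry for $C$. The entries for $A$ and $B$ then have no arrowhead at $v$. They also omit $\to$, since $v\to y\to c$ with $v\leftrightarrow c$ is forbidden. The score is at most $\alpha(t+\frac12)<1$.

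Suppose a free entry has its arrow entering $v$. Then $0\notin T_v(B)$. If $T_v(B)$ is not flexible, the score is at most $2\alpha(t+\frac12)<1$. If it is flexible, it is the only flexible entry by (T1), so it is the free one. The other entries then omit $0$ and have weight 0. The score is $\beta t<1.12$.

**Design II.** By (T1), at most one entry is flexible. If none is, the score is at most 1.

Suppose $T_v(B)$ is flexible. By (R3), $T_v(D)$ is a single edge state, which is $\leftrightarrow$ if the arrow enters $v$, by (T2). If $T_v(B)$ is not free, the score is at most $\xi L<\nu$. If it is free, its arrow enters $v$ and it omits $0$, so this is the row of $D$.

Suppose $T_v(D)$ is flexible. If $T_v(B)$ has one state, the score is at most $(1-\xi)(t+\frac12)<\nu$. Otherwise $T_v(B)$ has two states, one of which is $0$. If the arrow enters $v$, then $B$ is a witness layer, and the score is at most $\xi+(1-\xi)L<\nu$. If it leaves $v$, then (T2) and (R3) show that this is the row of $B$. ∎

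Call $v$ *typical* if its row is a row of Table 1 and each state of each entry occurs on at least a tenth of the layer concerned. No row of Table 1 is contained in another. So a typical node has the row of its own layer: otherwise moving it would reduce its wrong pairs from $\Omega(n)$ to $O(\delta n)$.

**Pairs of nodes.** A pair $u,v$ of typical nodes is *defective* if, for some layer $Y$, some allowed choice of states for $(u,y)$ and $(v,y)$ occurs for at most $\delta n$ nodes $y\in Y$. A nonadjacent pair between $B$ and $D$ is *missing*. Every wrong pair of typical nodes is missing or defective:

- If $u\to v$ enters $A$, no $y\in B$ has $v\to y\leftrightarrow u$.
- If $u\to v$ leaves $C$ or $D$, no $y\in B$ has $y\to u$ and $y\leftrightarrow v$.
- If $u\to v$ lies inside $B$, no $y$ in the last layer has $v\to y\leftrightarrow u$.
- If $u\leftrightarrow v$ with $u\in A$ and $v\in C$, no $y\in B$ has $u\to y\to v$.
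- If $u\leftrightarrow v$ lies inside $A$, the sets $\{y\in B:u\to y\leftrightarrow v\}$ and $\{y\in B:v\to y\leftrightarrow u\}$ cannot both have more than $\delta n$ nodes, by (R2) and (F3).
- If $u,v$ are nonadjacent inside $C$ or $D$, the same holds for $\{y\in B:u\leftarrow y\leftrightarrow v\}$ and $\{y\in B:v\leftarrow y\leftrightarrow u\}$.

**Summation.** Let $Z$ consist of the atypical nodes and the nodes of a maximal matching of defective or missing pairs of typical nodes. If $|Z|>\delta n$, discard atypical nodes or matched pairs until $\delta n-2<|Z|\le\delta n$. Write $z=|Z|$, and call $Z$ *small* if $z\le\delta n-2$.

The *record* of $G$ lists $Z$, the layers and rows of its nodes, the matching, and the reason each node or pair was included. There are $2^{O(z\log n)}$ records of size $z$.

If $Z$ is small, nothing was discarded, so $G-Z$ conforms to $\pi$. In this case the class and the record determine $\pi$. In design I, no pair outside $Z$ is defective, so Lemma 2 shows that the class determines $G-Z$. The nodes of $G-Z$ without parents and without children are $A\setminus Z$ and $C\setminus Z$, respectively. In design II, $D\setminus Z$ consists of the nodes adjacent to all others in $G-Z$.

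Let $\mathcal F$ be the family of rich graphs with a given record and partition. Call an edge *open* if it joins $B\setminus Z$ to $D\setminus Z$, or if it joins some $v\in Z$ to $Y\setminus Z$ where $T_v(Y)$ is free. We make one exception. For a matched missing pair $u\in B$, $v\in D$, an edge $yv$ with $y\in B$ and $y\leftrightarrow u$ is not open. If $e(G)$ now denotes the number of open edges, then

$$|[G]\cap\mathcal F|\le2^{e(G)+o_\delta(1)nz}.\tag{9}$$

To verify this, first consider pairs that meet $Z$. Only $O(\delta nz)$ of them lie inside $Z$ or have a state outside the row. Apart from these, an open edge has two possible states, and an edge in a nonflexible entry has one. In a flexible entry with a witness layer, (W) allows equivalent members to differ on only $O(\delta n)$ edges. For a missing pair, all but $O(\delta n)$ of the edges $y\leftrightarrow u$ keep their state, and the unshielded triple $u,y,v$ then fixes the mark at $y$ on $yv$.

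Now consider pairs outside $Z$. If $Z$ is small, only open edges can vary. Otherwise the class size bounds in the proof of Lemma 9 cost a further factor $2^{o_\rho(1)n^2}$. This is absorbed because $z>\delta n-2$ and $\rho\ll\delta$. Equation 9 follows.

We next sum $2^{pe(G)}$ over $\mathcal F$. The pairs outside $Z$ contribute at most $N_{\pi-Z}2^{o_\delta(1)nz}$, and those inside $Z$ at most $4^{z^2}$. The pairs from one node of $Z$ to the rest contribute at most $2^{(s+o_\delta(1))n}$, where $s$ is its score. Compared with $2^{\nu n}$ per node, each atypical node and each matched pair loses a factor $2^{-\Omega(n)}$, at a rate independent of $\delta$:

- For a row outside Table 1, this is Lemma 10, since there are finitely many rows.
- For a row of Table 1 with a rare state, it follows from the Chernoff bound.
- For a defective pair, one of at most nine equally weighted choices is excluded on all but $O(\delta n)$ nodes of a layer.
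- For a missing pair, the exception above multiplies the contribution of each $y\in B\setminus Z$ by $(1+2^{-p})/2<1$.

By (R1) and Equation 4, $N_\pi\ge N_{\pi-Z}2^{(\nu-O(\delta))nz}$. For small $\delta$, there is therefore an $\eta>0$ with

$$\|\mathcal F\|^t\le N_\pi2^{-\eta nz}.$$

Fix a record. If $Z$ is small, different partitions involve different classes, so these bounds add. Otherwise Minkowski's inequality over partitions costs a factor $2^{O(n)}$, which is absorbed by halving $\eta$. Minkowski's inequality over records then bounds the norm of the family of rich graphs by

$$\Bigl(\sum_\pi N_\pi\Bigr)^{1/t}\Bigl(1+\sum_{z\ge1}2^{O(z\log n)-\eta nz/(2t)}\Bigr).$$

Together with Lemma 9, this proves Equation 8.

*Proof of the Theorem.* For $p>p_c$, Lemma 8 and Equations 6 and 8 give $Q_p(n)=(1\pm2^{-\Omega(n)})R_p(n)$. At the critical value, Lemma 8 and Equation 8 give

$$Q_{p_c}(n)^{1/t}\le(1+2^{-\Omega(n)})\bigl(S(n)^{1/t}+R_{p_c}(n)^{1/t}\bigr).$$

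By Equation 7, $Q_{p_c}(n)\le(1+2^{-\Omega(n)})S(n)$. Since $Q_p$ increases with $p$, Equation 6 now gives $Q_p(n)=(1\pm2^{-\Omega(n)})S(n)$ for all $0\le p\le p_c$. Dividing by $Q_0(n)$ gives Equation 3, and $g(p)=(\nu-\mu)/2$. ∎

## 5. A COMPARISON OF CLASS SIZES FOR DAGS AND MAGS

Table 2 compares the moments for the two kinds of graph. Both are bounded up to order $p_c$. Above that order, almost the whole moment for MAGs comes from the classes of Lemma 3.

**Table 2:** The moment of order $p$ of the class size of a uniformly random graph. The DAG column is from Schmid and Sly (2022). Exponents are rounded, and terms of order $n$ in them are omitted.

| $p$ | DAGs | MAGs |
|---|---|---|
| $0\le p\le p_c$ | $O(1)$ | $1+o(1)$ |
| 0.75 | $O(1)$ | $2^{0.0100n^2}$ |
| 1 | $O(1)$ | $2^{0.0642n^2}$ |
| 2 | $O(1)$ | $2^{0.2975n^2}$ |
| 3 | $O(1)$ | $2^{0.5404n^2}$ |

For DAGs, the tail of the class size decays faster than every power, uniformly in $n$ (Schmid and Sly 2022). For MAGs, the best uniform power is exactly $p_c$. Put $s_c=p_c(p_c+1)/(2p_c+1)^2=0.2067\ldots$.

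**Corollary.** *Uniformly for $x\ge2$, we have $\Pr(|[G]|\ge x)\le2^{-\Omega(n)}x^{-p_c}$. For fixed $s\in[s_c,\frac14)$ and $\xi=\frac12(1+\sqrt{1-4s})$,*

$$\Pr\bigl(|[G]|\ge2^{sn^2}\bigr)=2^{-(\mu/2-\xi^2/2-s)n^2+O(n)}.$$

*At $s=s_c$ this is $x^{-p_c+o(1)}$, where $x=2^{sn^2}$.*

*Proof.* For the first claim, apply Markov's inequality to $|[G]|^{p_c}-1$. For the second, choose $t\ge p_c+1$ with $t/(2t-1)=\xi$. Then $\nu/2=\xi^2/2+ts$, and Markov's inequality for the moment of order $t-1$ gives the upper bound. Lemma 3 with $|B|=\lfloor\xi n\rfloor$ gives the lower bound. At $s=s_c$ we have $\nu=\mu$, which gives the last statement. ∎

## 6. SUMMARY

We have determined every moment of nonnegative order of the class size of a uniformly random MAG, up to an exponentially small relative error. The expected size is $2^{0.0642\ldots n^2+O(n)}$. Restricting attention to MAGs therefore does not restore the bounded expected class size known for DAGs. The moments tend to 1 up to and including order $p_c=0.7017\ldots$. Beyond that order they are dominated by rare graphs in which a constant fraction of the nodes are childless and adjacent to all others.

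The results concern the uniform distribution and large $n$, and the regularity lemma gives no practical bound on how large $n$ must be. The exact tail rate for $0<s<s_c$ and the corresponding questions for sparse MAGs remain open.
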